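\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Far Must a Local Collaborative Filter Look?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider recommending one item to one user when the rating matrix is block
constant, with $r$ unknown clusters on each side, and is seen through a binary
symmetric channel (BSC) and an erasure channel. We ask how far from the user, in
the graph of observed ratings, an algorithm must look. The answer depends on
$\lambda_n$, the mean number of ratings that a user gives to one item cluster,
discounted for noise. For sufficiently sparse data, the least depth at which the
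bit error rate (BER) can vanish is exactly 4 if $\lambda_n\ge\log^{40}r$. If
$\lambda_n\sim\kappa\log\log r/\log r$, it is exactly 6 for $\kappa>24$ and
exactly 8 for $1<\kappa<3/2$. In each case, every algorithm that looks one step
less has BER tending to $1/2$. For $\kappa<1$ the BER tends to $1/2$ at every fixed
depth at which the neighborhood is tree-like. The lower bounds place no limit on
computation. The algorithms use the most popular item clusters as landmarks.
\end{abstract}

\section{Introduction}

A large recommendation system would like to serve a user by reading only the
ratings near that user. Barman and Dabeer \cite{BD1,BD2} analyzed such a filter
for the block constant model of \cite{ADD}. It finds the users who agree most
often with the given user, and recommends the item they like best. Suppose that
the matrix is $n\times n$, the clusters have size $k$, and each entry is observed
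with probability $c/n^\alpha$. For $\alpha<1/2$ the BER of this filter vanishes
when $k\ge n^{\alpha-o(1)}$. For $\alpha>1/2$ two typical users have no rated item
in common, and \cite{BD1,BD2} report that the filter breaks down.

Later algorithms handle $\alpha>1/2$ by looking much farther. The convex and
spectral methods of Xu et al.\ \cite{Xu} read the whole matrix, and their
guarantees need at least of order $r\log n$ ratings per user, where $r=n/k$. The
filter of Borgs et al.\ \cite{Borgs} grows neighborhoods until they overlap, which
takes a radius of about $\alpha/(1-\alpha)$. On the negative side, low-degree
lower bounds are known for related biclustering models up to logarithmic factors
\cite{LG,EGV}. For the symmetric stochastic block model with fewer than $\sqrt n$
communities, low-degree polynomials fail below the Kesten--Stigum threshold
\cite{CMSW}, and local algorithms fail unless some labels are revealed \cite{KMS}.

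The filter of \cite{BD1} sees three steps of the user--item graph. In this paper
we ask how many steps are really needed. We know of no earlier work on this
question for this model, and the answer has three notable features.
\begin{itemize}
\item Overlap between users is not needed. For large clusters four steps suffice,
however close $\alpha$ is to 1, while three steps do not.
\item The least depth rises to 6 and then to 8 as the clusters shrink. At these
depths a user has rated a vanishing fraction of the item clusters, and the data
is below the Kesten--Stigum threshold by an unbounded factor.
\item The hierarchy stops at 8. As long as the neighborhood is tree-like, no
greater fixed depth lowers the threshold, even by a constant factor.
\end{itemize}

Several ideas are borrowed. Using the vertices of highest degree as landmarks goes
back to Babai, Erd\H os and Selkow \cite{BES}. Nonlinear amplification of a rare
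class comes from work on hidden cliques and submatrices \cite{DM,HWX}. Lemma
\ref{lem:copies} is a form of the cloning in \cite{BBH}. The lower bound uses the
leave-one-out method (see \cite{AFWZ}), and its recursive tensor expansion of
likelihood ratios is similar in spirit to \cite{GMS}.

Section \ref{sec:setup} gives the model and the algorithm, and Section
\ref{sec:main} states the result. We prove it in Section \ref{sec:proof}, using
lemmas established in Section \ref{sec:lemmas}. Section \ref{sec:con} concludes.

\section{Basic Setup}\label{sec:setup}

\subsection{The Model}

There are $n=rk$ users and $n$ items. Each side is divided, independently and
uniformly at random, into $r$ clusters of size $k$. User $u$ lies in cluster
$\sigma(u)$ and item $j$ in cluster $\tau(j)$. The true ratings are
$\mathbf X(u,j)=\xi_{\sigma(u)\tau(j)}$, where $\xi$ is an $r\times r$ matrix of
independent uniform signs. We observe $\mathbf Y$, in which each entry is flipped
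with probability $p\in(0,1/2)$ and then erased (set to $0$) with probability
$1-q$, where $q=c/n^\alpha$. The parameters are known. Put
\[
\theta=1-2p,\qquad L=\log r,\qquad \lambda_n=kq\theta^2,\qquad
\kappa_n=\lambda_nL/\log L .
\]
The \emph{popularity} of item cluster $b$ is $z_b=r^{-1/2}\sum_a\xi_{ab}$.

The \emph{rating graph} joins $u$ to $j$ when $\mathbf Y(u,j)\ne0$. A
\emph{depth-$h$ algorithm} sees the edges, with their signs, at all vertices
within distance $h-1$ of user 1. It may be randomized, and it outputs an item $j_0$
with $\mathbf Y(1,j_0)=0$. Its BER is $P_e=Pr[\mathbf X(1,j_0)=-1]$. We write
$P_e^*(h)$ for the least BER of a depth-$h$ algorithm. Reading the rows of the
neighbors of user 1, as in \cite{BD1}, corresponds to $h=3$.

\subsection{A Landmark Algorithm}

A \emph{$(q',\theta')$-copy} is a matrix $\mathbf Z$ distributed like $\mathbf Y$,
given $\mathbf X$, with $(q',\theta')$ in place of $(q,\theta)$. Its
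\emph{strength} is $kq'\theta'^2$ and its \emph{operator} is
$\mathbf Z/(kq'\theta'\sqrt r)$.

\begin{lemma}[\bf Independent copies]\label{lem:copies}
If $\sum_iq_i\le q$ and
$\sum_i\operatorname{artanh}\theta_i\le\operatorname{artanh}\theta$, then
randomizing each observed entry of $\mathbf Y$ separately yields
$(q_i,\theta_i)$-copies that are independent given $\mathbf X$.
\end{lemma}

The algorithm has a parameter $h\in\{4,6,8\}$. Fix a constant
$\kappa<\liminf\kappa_n$, with $\kappa>24$ if $h=6$ and $\kappa>1$ otherwise, and
let $\lambda=\kappa\log L/L$. By Lemma \ref{lem:copies} we can make the following
copies.
\begin{itemize}
\item One $(q_0,\theta_0)$-copy $\mathbf Z_0$ of strength $\lambda$. Here
$\theta_0<\theta$ is a constant chosen so that $\limsup q_0/q<1$.
\item Any fixed number of \emph{standard} $(q_1,\theta_1)$-copies, where $q_1/q_0$
and $\theta_1$ are small constants. Their strength is $\Theta(\lambda)\ge1/L$.
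\item $N_w$ \emph{weak} $(q_1/N_w,\theta_1/N_w)$-copies, where $N_w$ is the least
odd integer above $20\log n$. When $\log n=O(L)$, their strength is at least
$L^{-4}$.
\end{itemize}
Let $z^\circ=\sqrt{2L-12\log L}$ and $\bar N=r\,Pr[z_1\ge z^\circ]$. Let $\mu$ be
the expected sign of a sum of $k$ entries of a standard copy whose true values are
$+1$, where the sign of $0$ is $0$. Steps 3 and 4 use three fresh standard copies.

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{
\texttt{landmark\_algo($h$):}
\begin{enumerate}
\item ({\bf Estimate popularity}) For each item $j$ within distance 3 of user 1,
either discard $j$ or compute an estimate $\hat z(j)$ of $z_{\tau(j)}$, as
described below.
\item ({\bf Find the landmarks}) Keep the items with $\hat z(j)\ge z^\circ$. Group
two of them together if their estimates differ by at most $2L^{-19}$. The groups
are the landmarks.
\item ({\bf Find the friends}) Let $F_u(b)$ be the sign of the sum of the entries
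of user $u$ over landmark $b$ in the first copy. A user $u\ne1$ is a friend if $u$
shares an item with user 1 in the second copy and
$\sum_bF_1(b)F_u(b)\ge\mu^2\bar N/2$.
\item ({\bf Pick the landmark the friends like best}) Choose the landmark on which
the entries of the friends in the third copy have the largest sum. Recommend any
of its items that a friend has rated and user 1 has not.
\end{enumerate}}}
\medskip

For $h=4$, Step 1 sets $\hat z(j)=(kq\theta\sqrt r)^{-1}\sum_u\mathbf Y(u,j)$. For
$h=6,8$ it starts from
\[
g(j)=\prod_u\Big(1+\theta_0\sqrt{2L/r}\;\mathbf Z_0(u,j)\Big).
\]
Below, $A,A_0,A_i,A_i'$ are operators of distinct standard copies, and products
and powers of vectors are entrywise.
\begin{itemize}
\item If $h=6$, let $v_0=g$ and $V=L^\kappa$.
\item If $h=8$, fix an integer $\nu\ge2$ with $(\kappa-1)\nu>24$. Let
$v_0=\prod_{i=1}^\nu(A_i'^{\top}A_ig)$ and $V=L^{(\kappa+1)\nu}$.
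\end{itemize}
Let $v_1=v_0\cdot(A_0^\top\mathbf 1)$. For $e=0,1$, let $S_e$ be the entrywise
median of $B^\top Av_e$ as $B$ ranges over the operators of the weak copies.
Discard $j$ if $S_0(j)<VL^{24}$. Otherwise set $\hat z(j)=S_1(j)/S_0(j)$.

Step 1 reads the edges at vertices within distance $h-4$ of $j$. Hence the
algorithm has depth $h$.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $\alpha\in(1/2,1)$, $c>0$ and $p\in(0,1/2)$, and suppose $r\ge n^\delta$ for a
constant $\delta>0$.
\begin{itemize}
\item ({\bf Achievability}) $P_e[\texttt{landmark\_algo}(h)]\to0$ in each of these
cases:
\begin{enumerate}
\item $h=4$ and $\lambda_n\ge L^{40}$;
\item $h=6$ and $\liminf\kappa_n>24$;
\item $h=8$ and $\liminf\kappa_n>1$.
\end{enumerate}
\item ({\bf Converse}) Fix $h$ with $2h(1-\alpha)<1$. Then $P_e^*(h)\to1/2$ in each
of these cases:
\begin{enumerate}
\item $h\le3$;
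\item $h\le5$ and $\limsup\kappa_n<\infty$;
\item $h\le7$ and $\limsup\kappa_n<3/2$;
\item $\limsup\kappa_n<1$.
\end{enumerate}
\end{itemize}
The converse holds even for algorithms that are told $\xi$ and $\sigma(1)$.
\end{theorem}

\begin{corollary}
Suppose also that $\alpha>15/16$. The least $h$ with $P_e^*(h)\to0$ is 4 if
$\lambda_n\ge L^{40}$, is 6 if $\kappa_n\to\kappa\in(24,\infty)$, and is 8 if
$\kappa_n\to\kappa\in(1,3/2)$. For every $h$ with $8\le h<1/(2-2\alpha)$, the limit
of $P_e^*(h)$ jumps from $1/2$ to $0$ as $\lim\kappa_n$ crosses 1.
\end{corollary}

In terms of cluster size, the jump occurs at
\[
k=\frac{n^\alpha}{c(1-\alpha)(1-2p)^2}\cdot\frac{\log\log n}{\log n}.
\]
So the boundary $k\approx n^\alpha$, found in \cite{BD1} for one filter with
$\alpha<1/2$, reappears as the limit of all local filters on very sparse data. For
comparison, the Kesten--Stigum condition $nq\theta^2\|\xi\|_{op}^2/r^2>1$ asks that
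$\lambda_n$ be at least about $1/4$.

Here is some intuition for the constants. The most popular cluster has
$z_b\approx\sqrt{2L}$. The weight $g$ has mean $L^{2\kappa}$ on this cluster and
typical size $L^\kappa$ overall. Two further steps in the graph multiply this ratio
by about $\lambda$, leaving $L^{\kappa-1}$. If $\kappa>1$, powers of the new
statistic amplify it. To single out one cluster in $r$ without such a second round,
the ratio must exceed $\sqrt L$, which needs $\kappa>3/2$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\noindent{\bf Notation:} An event holds w.h.p.\ if its probability tends to 1, and
w.o.p.\ if it fails with probability $r^{-\omega(1)}$. Constants $C$ may depend on
the fixed parameters. The Euclidean norm is $|\cdot|$, and $J$ is the all-ones
matrix. We write $e^{\circ\Gamma}$ for the entrywise exponential and $\preceq$ for
the positive semidefinite order. By the Schur product theorem, entrywise products
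and exponentials of positive semidefinite matrices are monotone in this order.

A \emph{type} is a user cluster or an item cluster. For a type $x$, let $\xi_x$ be
its row or column of $\xi$, and let $z_x=r^{-1/2}\sum_y\xi_{xy}$. Averages over
types are taken over one side. Let $\Xi$ be the symmetric $2r\times2r$ matrix with
entries $\xi_{xy}/\sqrt r$ between the sides and $0$ within a side. The following
hold w.h.p.
\begin{itemize}
\item[(G1)] $\|\Xi\|_{op}\le C$, and every $m\times m$ principal submatrix of $\Xi$
has norm at most $C\sqrt{mL/r}$.
\item[(G2)] $\max z_x^2\le2L+\log L$, \ $\avg e^{z_x^2/8}\le2$, \ and
$|\avg z_x|\le1/L$.
\item[(G3)] $|\ip{\xi_x}{\xi_{x'}}|\le3\sqrt{rL}$ for distinct $x,x'$ on the same
side.
\end{itemize}
Indeed, a random sign matrix with at most $m$ rows and columns has norm above
$C(\sqrt m+t)$ with probability at most $2e^{-t^2}$ \cite[Theorem 4.4.5]{Ver}. A
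union bound then gives (G1). The inequalities of Hoeffding and Chebyshev give (G2)
and (G3).

\subsection{Achievability}

Since $\lambda_n\ge1/L$ and $\alpha>1/2$, we have $r/k=n^{-\Omega(1)}$. Also
$\log n=O(L)$. Let $\mathcal K=\{b:z_b\ge z^\circ\}$, a set of item clusters, and
let $N=|\mathcal K|$.

\noindent{\bf Analysis of Step 1:}
\begin{lemma}[\bf Popularity is estimated accurately]\label{lem:est}
W.h.p., no item of a cluster in $\mathcal K$ is discarded, and every item that is
not discarded has $|\hat z(j)-z_{\tau(j)}|\le L^{-19}$.
\end{lemma}
\begin{proof}
See Section \ref{pf:est}.
\end{proof}

\noindent{\bf Analysis of Step 2:}
By the de Moivre--Laplace theorem \cite[Ch.~VII]{Fel}, $z_b$ takes each of its
possible values $x\in[0,2\sqrt L]$ with probability $\Theta(r^{-1/2}e^{-x^2/2})$.
Hence $\bar N=\Theta(L^{5.5})$, and $N=(1+o(1))\bar N$ w.h.p.\ by Chebyshev's
inequality. Also, any interval of length $2L^{-18}$ in $[z^\circ-L^{-18},\infty)$
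contains $O(L^{-12})$ of the $z_b$ in expectation. So w.h.p.\ no $z_b$ is within
$L^{-18}$ of $z^\circ$, and no two clusters in $\mathcal K$ have popularities within
$L^{-18}$ of each other. By Lemma \ref{lem:est}, the landmarks are then exactly the
clusters in $\mathcal K$, restricted to the items examined. We may therefore analyze
the remaining steps with the true clusters of $\mathcal K$.

\noindent{\bf Analysis of Step 3:}
Given the column sums of $\xi$, its columns are independent, and
$\E[\xi_{ab}\xi_{a'b}]=(z_b^2-1)/(r-1)=o(1)$ for $a\ne a'$. By Hoeffding's
inequality, w.h.p.\ $\sum_{b\in\mathcal K}\xi_{ab}\xi_{a'b}\le N/4$ for all
$a\ne a'$. Each $\xi_{\sigma(1)b}$ with $b\in\mathcal K$ is $+1$ with conditional
probability at least $1/2$, so w.h.p.\ user 1 likes some landmark.

Given $\mathbf X$, the $F_u(b)$ are independent with means $\mu\xi_{\sigma(u)b}$.
Since $kq_1=\Theta(\lambda)\to0$, we have
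$\mu\ge kq_1\theta_1(1-kq_1)-(kq_1)^2\ge1/L$. The similarity
$\sum_bF_u(b)F_{u'}(b)$ of two users has mean $\mu^2N$ if they share a cluster, and
mean at most $\mu^2N/4$ otherwise. It deviates by $\mu^2N/8$ with probability at
most $2e^{-\mu^4N/128}=e^{-\Omega(L^{1.5})}$. So w.h.p.\ the test classifies every
pair of users correctly.

W.h.p.\ user 1 has at least $nq_1/2$ items in the second copy. Since $nq_1^2\to0$,
each user in the same cluster then shares one of them with probability
$\Omega(nq_1^2)$, independently. As $knq_1^2=r(kq_1)^2\ge r/L^2$, w.h.p.\ there are
at least $\sqrt r$ friends.

\noindent{\bf Analysis of Step 4:}
In the third copy the friends have at least $\sqrt r/L$ ratings on each landmark in
expectation. By Bernstein's inequality, w.h.p.\ the sum over each $b\in\mathcal K$
has the sign of $\xi_{\sigma(1)b}$. Thus user 1 likes the chosen landmark. W.h.p.\
user 1 has left at least $k/2$ items unrated in each landmark. Each of these is
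rated by a friend in the third copy with probability $\Omega(\sqrt r\,q_1)$,
independently. So w.h.p.\ there is an item to recommend. This proves achievability.

\noindent{\bf Remark:} The analysis of Steps 1--3 covers all items and all pairs of
users. Run on the whole of $\mathbf Y$ and of $\mathbf Y^\top$, these steps
therefore recover both partitions exactly w.h.p. In particular,
$(1+\varepsilon)r\log\log r/(\theta^2\log r)$ ratings per user suffice in polynomial
time, for any fixed $\varepsilon>0$. The guarantees in \cite{Xu} need
$\Omega(r\log n)$.

\subsection{Converse}

\noindent{\bf Reduction to a tree:}
Let $d=-n\log(1-q)\sim nq$. Grow a tree of depth $h$ from user 1. Each vertex at
distance less than $h$ has a Poisson$(d)$ number of children on the opposite side,
and each child is given an independent uniform index in $\{1,\dots,n\}$. The types
of the children are then independent and uniform. An edge between types $x$ and $y$
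carries the sign $\xi_{xy}$, flipped with probability $p$.

Each index appears among the children of a vertex with probability $q$,
independently. So the tree can be coupled to equal the part of the rating graph that
the algorithm sees, unless an index is repeated on one side. This has probability
$O(d^{2h}/n)=o(1)$. Because the partitions are uniform, the names of the vertices
carry no further information, and we may work with the tree.

For a vertex $w$, let $\pi_w$ be the posterior law of its type given $\xi$ and the
signed subtree below $w$. A \emph{test vector} is a vector $\xi_x$, or an entrywise
product $\xi_x\xi_{x'}$ with $x\ne x'$ on the same side.

\begin{lemma}[\bf No item and no friend can be placed]\label{lem:flat}
In each case of the converse, the following hold w.h.p., with uniform $o(1)$ terms.
\begin{enumerate}
\item Every item $j$ at distance at least 3 has $|\ip{\pi_j}{v}|=o(1)$ for all test
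vectors $v$ indexed by item types.
\item Every user $u$ at distance at least 2 has $\pi_u(\sigma(1))=o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{pf:flat}.
\end{proof}

Condition on $\xi$, on $a=\sigma(1)$ and on the signed tree, and assume the
conclusions of Lemma \ref{lem:flat}. It is enough to show that $\xi_{a\tau(j)}$ has
conditional mean $o(1)$, uniformly over the items $j$ that may be recommended. An
item outside the tree has a type that is uniform up to $o(1)$ in total variation,
so (G2) applies. Items at distance 1 are already rated.

Any other item $j$ has a parent $u\ne1$ and a grandparent $i$. Let $s$ and $s'$ be
the signs of the edges $iu$ and $uj$. Condition also on $\tau(i)$. The law of
$a'=\sigma(u)$ is then proportional to $(1+\theta s\xi_{a'\tau(i)})\pi_u(a')$. So
$a'=a$ with probability at most $\frac{1+\theta}{1-\theta}\pi_u(a)=o(1)$. Given
$a'\ne a$, the law of $b=\tau(j)$ is proportional to
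$(1+\theta s'\xi_{a'b})\pi_j(b)$, and the mean of $\xi_{ab}$ is
\[
\frac{\ip{\pi_j}{\xi_a}+\theta s'\ip{\pi_j}{\xi_a\xi_{a'}}}
     {1+\theta s'\ip{\pi_j}{\xi_{a'}}}=o(1).
\]
This proves the converse.

\section{Proofs of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:copies}}

Fix an entry. Let $I$ be a random set that contains each $i$ independently with
probability $q_i$. Since $Pr[I\ne\emptyset]\le q$, we can generate $I$ from the
erasure indicator so that it is empty when the entry is erased. For nonempty $I$,
let $P_\pm$ be the joint law of independent noisy versions of $\pm1$ with biases
$\theta_i$, $i\in I$. The second hypothesis gives $|P_+-P_-|\le\theta(P_++P_-)$
pointwise. Hence for $y=\pm1$,
\[
K_y=\tfrac12(P_++P_-)+\tfrac{y}{2\theta}(P_+-P_-)
\]
is a probability distribution. Draw the entries of the copies in $I$ from $K_y$,
where $y$ is the observed value. If the true value is $x$, then $\E y=\theta x$, so
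the output has law $P_x$. \qed

\subsection{Proof of Lemma \ref{lem:est}}\label{pf:est}

For $h=4$, $\hat z(j)$ has mean $z_{\tau(j)}$ and variance at most $1/\lambda_n$.
Bernstein's inequality bounds all the errors by $C\sqrt{L/\lambda_n}\le L^{-19}$
w.h.p.

Now let $h\in\{6,8\}$. Write $\|v\|$ for the root mean square of a vector $v$. For
$v$ indexed by items or users, $\bar v\in\mathbb R^r$ is its vector of cluster
averages. Let $M=\xi^\top\xi/r$. We write $U\lessapprox W$ if, for each $\eta>0$,
w.h.p.\ $U\le L^\eta W$. We write $x\approx x'$ if w.h.p.\
$|x-x'|\le n^{-\Omega(1)}$. If the entries of $v$ are conditionally independent,
the expected squared distance of $\bar v$ from its conditional mean is at most
$(r/k)\E\|v\|^2$. So the two are equal in the sense of $\approx$ whenever
$\E\|v\|^2\le L^{O(1)}$.

\noindent{\bf One pass:}
Let $A$ be the operator of a copy of strength $\lambda'$, and fix $v$. Given
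$\mathbf X$, the entries of $Av$ are independent. Entry $u$ has mean
$(\xi\bar v)_{\sigma(u)}/\sqrt r$ and variance at most $\|v\|^2/\lambda'$. The same
holds for $A^\top$, with $\xi^\top$ in place of $\xi$.

Suppose $\|v\|\lessapprox W=L^{O(1)}$ and $\bar v\approx x$, and let $w=Av$ with $A$
standard and fresh. By (G1), $\|w\|^2\lessapprox LW^2$ and
$\bar w\approx\xi x/\sqrt r$. Applying a second fresh operator gives:
\begin{itemize}
\item[(P)] If $B$ has strength $\lambda'$ then, given $\mathbf X$ and $w$, the
entries of $B^\top w$ are independent with variances $\lessapprox LW^2/\lambda'$.
Their means depend only on the item cluster, and form a vector $\approx Mx$.
\end{itemize}

\noindent{\bf The vector $g$:}
Put $t=\theta_0\sqrt{2L/r}$. Given $\mathbf X$, the $g(j)$ are independent. For
$\tau(j)=b$,
\begin{align*}
\E g(j)&=(1-t^2q_0^2\theta_0^2)^{n/2}e^{\omega z_b}=:m_b,\qquad
\omega=k\sqrt r\operatorname{artanh}(tq_0\theta_0)\sim\lambda\sqrt{2L},\\
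\E g(j)^2&=\prod_u\big(1+2tq_0\theta_0\mathbf X(u,j)+t^2q_0\big)
\le\exp\big(2\lambda\sqrt{2L}\,z_b+2\lambda L\big).
\end{align*}
The prefactor in $m_b$ tends to 1, $\omega\to0$, and $e^{2\lambda L}=L^{2\kappa}$.
With (G2) this gives $\|g\|\lessapprox L^\kappa$, $\bar g\approx m$, and
$\|m^i\|=O(1)$ for each fixed $i$. It also gives $\max_bm_b\le L^{2\kappa+o(1)}$,
with $m_b=L^{2\kappa+o(1)}$ for $b\in\mathcal K$.

\noindent{\bf The matrix $M$:}
Let $x^{[b]}$ be $x$ with entry $b$ set to zero. Then
$(Mx)_b-x_b=\ip{\xi_b}{\xi x^{[b]}}/r$. By (G1),
\begin{equation}\label{eq:crude}
|(Mx)_b-x_b|\le C|x^{[b]}| .
\end{equation}
If $x^{[b]}$ is a function of the columns of $\xi$ other than $b$, then Hoeffding's
inequality shows that on (G1), outside an event of probability $2r^{-2}$,
\begin{equation}\label{eq:fine}
|(Mx)_b-x_b|\le C\sqrt L\,\|x^{[b]}\| .
\end{equation}
Put $y=Mm$. By \eqref{eq:fine}, w.h.p.\ $\max_b|y_b-m_b|\le C\sqrt L$. Let $x=m$ if
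$h=6$ and $x=y^\nu$ if $h=8$. The choices of $\kappa$ and $\nu$ give
\begin{equation}\label{eq:signal}
x_b\ge2VL^{24}\qquad(b\in\mathcal K).
\end{equation}
We claim that w.h.p., for $e=0,1$ and all $b$,
\begin{equation}\label{eq:bias}
|(M(xz^e))_b-x_bz_b^e|\le VL^3 .
\end{equation}
For $h=6$ this follows from \eqref{eq:fine}. For $h=8$, fix $b$ and put
$\tilde y_{b'}=y_{b'}-M_{b'b}m_b$ for $b'\ne b$, with $\tilde y_b=0$. The vector
$\tilde y^\nu z^e$ does not depend on column $b$. By (G3),
$|y_{b'}-\tilde y_{b'}|\le L^{2\kappa+1}/\sqrt r$ for $b'\neq b$. Since
$|y_{b'}|\le m_{b'}+C\sqrt L$ and $|z_{b'}|\le2\sqrt L$, we get
\[
\|\tilde y^\nu z^e\|\le CL^{(\nu+1)/2},\qquad
|(y^\nu z^e)^{[b]}-\tilde y^\nu z^e|\le CL^{2\kappa+1+\nu/2}.
\]
Apply \eqref{eq:fine} to the first vector and \eqref{eq:crude} to the second. As
$\nu\ge2$, this proves \eqref{eq:bias}.

\noindent{\bf The estimates:}
The entries of $A_0^\top\mathbf 1$ are independent, with means $z_{\tau(j)}$ and
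variances at most $L$. If $h=8$, condition on the vectors $A_ig$. By (P), the $\nu$
factors of $v_0$ have independent entries, with mean vectors $\approx y$ and
variances $\lessapprox L^{2\kappa+2}$. Means and second moments multiply over
independent factors. So for both values of $h$,
\[
\|v_e\|\lessapprox V\sqrt L,\qquad \bar v_e\approx xz^e .
\]
By (P), each weak copy gives entries with standard deviation $\lessapprox VL^3$.
Each entry is within two standard deviations of its mean with probability at least
$3/4$. So the median is too, except with probability $n^{-2}$. Together with
\eqref{eq:bias}, w.h.p.
\[
|S_e(j)-x_{\tau(j)}z_{\tau(j)}^e|\le VL^4\qquad\text{for all $j$ and $e=0,1$.}
\]
By \eqref{eq:signal}, no item of a cluster in $\mathcal K$ is discarded. Finally
$|S_1(j)-z_{\tau(j)}S_0(j)|\le(1+2\sqrt L)VL^4$, so $S_0(j)\ge VL^{24}$ implies
$|\hat z(j)-z_{\tau(j)}|\le L^{-19}$. \qed

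\subsection{A Vector Recursion}

To prove Lemma \ref{lem:flat} for $h\ge4$, we dominate the likelihood ratios on the
tree by a recursion that involves only $\xi$. In this subsection and the next,
$\kappa>\max(1/2,\limsup\kappa_n)$ is a constant and $\lambda=\kappa\log L/L$. We may
choose $\kappa$ so that one of the following holds:
\[
\text{(A) }\kappa<1;\qquad\text{(B) }\kappa<3/2\text{ and }h\le7;\qquad
\text{(C) }h\le5 .
\]
Fix $\eta\in(0,1/8)$, with $4\eta\le1-\kappa$ in case (A) and $4\eta\le3/2-\kappa$ in
case (B).

For a vector $\gamma$ in a Hilbert space, let
$\mathsf e(\gamma)=\bigoplus_{m\ge1}\gamma^{\otimes m}/\sqrt{m!}$. Then
$\ip{\mathsf e(\gamma)}{\mathsf e(\gamma')}=e^{\ip{\gamma}{\gamma'}}-1$.
Differentiating this identity shows that $\mathsf e$ has Lipschitz constant at most
$\sqrt{1+\rho^2}\,e^{\rho^2/2}$ on the ball of radius $\rho$. Let $\mathbf u_y$ be
orthonormal vectors indexed by the types. Define
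\[
\gamma_x^{\ell+1}=\sqrt\lambda\sum_y\Xi_{xy}\Phi^\ell_y,\qquad
\Phi_y^0=1,\qquad
\Phi_y^\ell=\big(1,\;2\mathsf e(\gamma_y^\ell),\;r^{-1}\mathbf u_y\big)
\quad(\ell\ge1).
\]
Write $\Phi_y^\ell=(1,\phi_y^\ell)$ and
$\gamma^\ell_x=(\sqrt\lambda z_x,\zeta_x^\ell)$, so that $\zeta^1=0$.

\begin{lemma}[\bf The recursion stays small]\label{lem:vec}
W.h.p.\ the following hold for $1\le\ell\le h-3$.
\begin{enumerate}
\item[(a)] $\max_x|\gamma_x^\ell|^2\le L^{1-\eta}$ and
$\avg_xe^{|\gamma_x^\ell|^2}\le1+L^{-\eta}$.
\item[(b)] $\sum_{y,y'}v_yv_{y'}e^{t\ip{\gamma_y^\ell}{\gamma_{y'}^\ell}}\le
r^{1+o(1)}$ for all test vectors $v$ and all $0\le t\le\log L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set $S$ of types, a superscript $S$ denotes the recursion run with the rows
and columns of $\Xi$ in $S$ set to zero. Call $y$ \emph{heavy} if
$\lambda z_y^2>2\eta\log L$, and \emph{light} otherwise. By (G2), the set
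$\mathcal H$ of heavy types has size $r^{1-\Omega(1)}$. Call a height $\ell$
\emph{exceptional} if we are in case (B) and $\ell\in\{3,4\}$. Put
$\delta_\ell=L^{-\eta}(\log L)^\ell$. We show by induction on $\ell\le h-3$ that,
for all $S$ with $|S|\le h-\ell$,
\begin{equation}\label{eq:env}
|\zeta_y^{\ell,S}|\le
\begin{cases}
L^{1/2-\eta}&\text{if $\ell$ is exceptional and $y$ is heavy,}\\
\delta_\ell&\text{otherwise.}
\end{cases}
\end{equation}

We first record what \eqref{eq:env} implies. We have $|z_y^S-z_y|\le h/\sqrt r$ for
$y\notin S$. So the norm of $\Phi_y^{\ell,S}$, and the Lipschitz constant of
$\Phi_y^\ell$ as a function of $\gamma_y^\ell$ on the relevant ball, are at most
$U_yL^{o(1)}$. Here $U_y=L^\eta$ for light $y$ and $U_y=L^\kappa$ for heavy $y$. For
heavy $y$ at exceptional heights the bound is $r^{o(1)}$ instead. By (G2) and
Jensen's inequality, $\avg e^{2\lambda z_y^2}\le2^{16\lambda}$. Heavy types at
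exceptional heights contribute only $r^{-\Omega(1)}$ to the next average, and so
\begin{equation}\label{eq:avg}
\avg_ye^{|\gamma_y^{\ell,S}|^2}\le1+C\delta_\ell^2,\qquad
\avg_y|\phi_y^{\ell,S}|^2\le C\delta_\ell^2 .
\end{equation}
In particular \eqref{eq:env} implies (a).

For the induction step, take $|S|\le h-\ell-1$, $x\notin S$ and $S'=S\cup\{x\}$. For
$i\le\ell$ put $f_y^i=\Phi_y^{i,S}-\Phi_y^{i,S'}$ if $y\ne x$, and $f_x^i=0$. Let
$D_i^2=\sum_{y\ne x}|\gamma_y^{i,S}-\gamma_y^{i,S'}|^2$, with $D_0=0$. For $y\ne x$,
\begin{equation}\label{eq:diff}
\gamma_y^{i+1,S}-\gamma_y^{i+1,S'}
=\sqrt\lambda\,\Xi^S_{yx}\Phi_x^{i,S}+\sqrt\lambda\,(\Xi^Sf^i)_y .
\end{equation}
By (G1), this gives $D_i\le r^{o(1)}$ for all $i\le\ell+1$.

For finer bounds, write $\lesssim$ for an inequality up to a factor $L^{o(1)}$ and an
additive term $r^{-\Omega(1)}$. Restrict \eqref{eq:diff} to $y\in\mathcal H$. The
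first term then has norm $r^{-\Omega(1)}$. By (G1), so does the contribution of the
heavy entries of $f^i$. Hence the part of $D_{i+1}$ on $\mathcal H$ is
$\lesssim L^{-1/2+\eta}D_i$. Now use \eqref{eq:diff} for all $y$, and split $f^i$
into its light and heavy entries. For non-exceptional $i\ge1$ we get
\begin{equation}\label{eq:rec}
D_1\lesssim L^{-1/2},\qquad
D_{i+1}\lesssim L^{-1/2}U_x+L^{-1/2+\eta}D_i+L^{\kappa-1+\eta}D_{i-1}.
\end{equation}

Next, since the first coordinate of $f_y^\ell$ is zero,
\begin{equation}\label{eq:split}
\zeta_x^{\ell+1,S}=\sqrt\lambda\sum_y\Xi^S_{xy}\phi_y^{\ell,S'}
+\sqrt\lambda\sum_y\Xi^S_{xy}f_y^\ell .
\end{equation}
For fixed vectors $a_y$ and independent uniform signs $s_y$, the bounded differences
inequality gives
\begin{equation}\label{eq:hoeff}
Pr\Big[\big|\textstyle\sum_ys_ya_y\big|>(1+t)\big(\sum_y|a_y|^2\big)^{1/2}\Big]
\le e^{-t^2/2}.
\end{equation}
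The vectors $\phi_y^{\ell,S'}$ are independent of $\xi_x$. Apply \eqref{eq:hoeff}
with $t=C\sqrt L$, where $C$ is large enough for a union bound over all $S$, $x$ and
$\ell$. By \eqref{eq:avg}, the first sum in \eqref{eq:split} has norm at most
$C\sqrt{\lambda L}\,\delta_\ell\le\delta_{\ell+1}/2$.

By Cauchy--Schwarz, the second sum has norm $\lesssim L^{-1/2+\eta}D_\ell$, because
the heavy types contribute at most $\sqrt{|\mathcal H|/r}\;r^{o(1)}$. We bound this
with \eqref{eq:rec}.
\begin{itemize}
\item For $\ell=1$ the bound is $L^{-1+\eta}$. This settles case (C), and height 2 in
the other cases.
\item In case (A), $D_i\lesssim L^{\kappa-1/2}$ for all $i$. The bound is
$L^{\kappa-1+\eta}\le L^{-3\eta}$.
\item In case (B), $D_2,D_3\lesssim L^{-1/2}U_x+L^{\kappa-3/2+\eta}$. The bound is
$L^{-1+\eta}U_x+L^{\kappa-2+2\eta}$. This is $O(L^{-1/2})$ for light $x$ and
$O(L^{1/2-3\eta})$ for heavy $x$.
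\end{itemize}
In each case \eqref{eq:env} holds at height $\ell+1$.

For (b), the left side increases with $t$, so take $t=\log L$. It equals
$|\sum_yv_y(1,\mathsf e(\sqrt t\gamma_y^\ell))|^2$. Let $v=\xi_x$ or
$v=\xi_x\xi_{x'}$, and replace $\gamma^\ell$ by $\gamma^{\ell,\{x\}}$. By
\eqref{eq:env}, all norms and Lipschitz constants involved are $r^{o(1)}$. So the sum
changes by at most $r^{1/2+o(1)}D_\ell=r^{1/2+o(1)}$. Given the entries of $\xi$
outside $\xi_x$, the new vectors are fixed and $v$ is a uniform sign vector. Now
\eqref{eq:hoeff} and a union bound over $v$ finish the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:flat}}\label{pf:flat}

For $h\le2$ there is nothing to prove. For $h=3$, the items at distance 3 are leaves,
so $\pi_j$ is uniform, and (G2) and (G3) give the first claim. For a user $u$ at
distance 2, $\pi_u(a)$ depends on $a$ only through $z_a$. By (G2) the $z_a$ take
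$O(\sqrt{rL})$ values. So w.h.p.\ at least $r^{1/4}$ user types share the value
$z_{\sigma(1)}$, and then $\pi_u(\sigma(1))\le r^{-1/4}$.

Now let $h\ge4$, and fix $\xi$ satisfying (G1)--(G3) and Lemma \ref{lem:vec}. Note
that $\lambda':=d\theta^2/r\le(1-\Omega(1))\lambda$, and in particular $d\le r$. Let
$P_x^\ell$ be the law of a signed tree of height $\ell$ whose root has type $x$. On
each side put $\bar P^\ell=\avg_xP_x^\ell$. Let $\pi(o)$ be the posterior of the root
type given the tree $o$, and define
\[
G^\ell=r^2\,\E_{\bar P^\ell}[\pi\pi^\top],\qquad
\chi_\ell=\avg_xG^\ell_{xx}-1 .
\]

Under $P_x^\ell$, the pairs (sign, subtree) at the children of the root form a
Poisson process with intensity
\[
\tfrac d2\big(1+\theta s\,g_x(o)\big)\bar P^{\ell-1}(do),\qquad
g_x(o)=\ip{\pi(o)}{\xi_x}.
\]
Let $R$ be the law of the process with intensity $\frac d2\bar P^{\ell-1}(do)$. Then
\[
\Lambda_x:=\frac{dP_x^\ell}{dR}=\prod_i\big(1+\theta s_ig_x(o_i)\big),\qquad
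\bar\Lambda:=\avg_x\Lambda_x,\qquad \pi(x)=\frac{\Lambda_x}{r\bar\Lambda}.
\]
We use the Poisson formula $\E_R\prod_iF(s_i,o_i)=\exp(d\,\E[F-1])$, in which $s$ is a
uniform sign and $o\sim\bar P^{\ell-1}$. It gives
\begin{equation}\label{eq:gamma}
\E_R[\Lambda\Lambda^\top]=e^{\circ\Gamma^\ell},\qquad
\E_R\Lambda_x^m\le e^{C_m\Gamma^\ell_{xx}},\qquad
\Gamma^\ell:=d\theta^2\E[gg^\top]=\lambda'\,\Xi G^{\ell-1}\Xi ,
\end{equation}
where we use the blocks of $\Xi$ between the two sides.

We prove the following by induction on $0\le\ell\le h-3$, on both sides.
\begin{enumerate}
\item[(i)] $\chi_\ell=O(L^{-\eta})$.
\item[(ii)] There is a constant $\beta_\ell\in(0,1)$ such that, w.o.p.\ under
$\bar P^\ell$, $\max_x\pi(x)\le r^{-1/2}$ and $|\ip{\pi}{v}|\le r^{-\beta_\ell}$ for
all test vectors $v$.
\item[(iii)] $\Gamma^{\ell+1}\preceq\Gram(\gamma^{\ell+1})$, the Gram matrix of the
vectors $\gamma_x^{\ell+1}$ on one side.
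\end{enumerate}
For $\ell=0$, $\pi$ is uniform and $G^0=J$, so these follow from (G2) and (G3). Assume
them for $\ell-1$, and write $\Gamma=\Gamma^\ell$.

\noindent{\bf The mixture is not small:}
We show, using only (i) and (ii) at height $\ell-1$, that
\begin{equation}\label{eq:mix}
\bar\Lambda\ge1/2\quad\text{w.o.p.\ under $R$, and hence under $\bar P^\ell$.}
\end{equation}
For a child's tree let $\bar g=\avg_xg_x=\ip{z}{\pi}/\sqrt r$. By (G1),
$\avg_xg_x^2\le C|\pi|^2$. Since $\theta<1$, Jensen's inequality gives
\[
\bar\Lambda\ge\exp\Big(-\sum_iT(s_i,o_i)\Big),\qquad
T=-\theta s\bar g+C|\pi|^2 .
\]
By (i), $d\,\E|\pi|^2=O(\lambda)$. Also
$\ip{z}{\pi}=\avg z+\avg_yz_y(r\pi(y)-1)$, so Cauchy--Schwarz and (G2) give
$d\,\E\bar g^2\le C\lambda(L^{-2}+\chi_{\ell-1})=O(\lambda L^{-\eta})$.

Let $T'=T$ if $\max\pi\le r^{-1/2}$, and $T'=0$ otherwise. By (ii), w.o.p.\ $T=T'$ at
every child. Take $m=KL$ for any constant $K$. Then $m|T'|=o(1)$ uniformly, so
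\[
\log\E_R\,e^{m\sum_iT'(s_i,o_i)}\le Cd\big(m\,\E|\pi|^2+m^2\,\E\bar g^2\big)=o(L).
\]
Thus $\sum_iT'>\log2$ has probability at most $2^{-KL}e^{o(L)}$. Since $K$ is
arbitrary, \eqref{eq:mix} follows.

\noindent{\bf Proof of (i) and (iii):}
Let $v\in\mathbb R^r$ and $\Sigma=\sum_xv_x$. Then
\[
v^\top G^\ell v=\Sigma^2+\E_{\bar P^\ell}\big(r\ip{v}{\pi}-\Sigma\big)^2,\qquad
r\ip{v}{\pi}-\Sigma
=\frac{\sum_xv_x(\Lambda_x-1)-\Sigma(\bar\Lambda-1)}{\bar\Lambda}.
\]
The square is always at most $r^2|v|^2$. Split according to whether
$\bar\Lambda\ge1/2$, and use \eqref{eq:gamma} and \eqref{eq:mix}. This gives
\[
G^\ell\preceq\big(1+4\E_R(\bar\Lambda-1)^2\big)J+4(e^{\circ\Gamma}-J)+r^{-2}I .
\]
By (iii) at height $\ell-1$ and Lemma \ref{lem:vec}(a),
$\E_R(\bar\Lambda-1)^2\le\avg_x(e^{\Gamma_{xx}}-1)\le L^{-\eta}$. Taking the trace
proves (i). By the Schur product theorem, $G^\ell\preceq(1+o(1))\Gram(\Phi^\ell)$.
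Then \eqref{eq:gamma} and $\lambda'\le(1-\Omega(1))\lambda$ prove (iii).

\noindent{\bf Proof of (ii):}
Since $\E_R\bar\Lambda^2\le2$, an event that holds w.o.p.\ under $R$ does so under
$\bar P^\ell$. So we work under $R$. By \eqref{eq:gamma} and Lemma \ref{lem:vec}(a),
every fixed moment of $\Lambda_x$ is $r^{o(1)}$. Hence w.o.p.\
$\max_x\Lambda_x\le r^{1/4}$, and \eqref{eq:mix} gives $\max\pi\le r^{-1/2}$.

For a test vector $v$, let $F=r^{-1}\sum_yv_y\Lambda_y=\bar\Lambda\ip{\pi}{v}$. Given
the subtrees $o_i$, the signs $s_i$ are independent and uniform under $R$, and $F$ is
a multilinear polynomial in them. Bonami's inequality \cite[Ch.~9]{OD} states that
$\|F\|_m^2\le\sum_I(m-1)^{|I|}\hat F(I)^2$ for $m\ge2$, where the $\hat F(I)$ are the
coefficients. With $t=m-1$ and the Schur product theorem, it gives
\[
\|F\|_m^2\le r^{-2}\sum_{y,y'}v_yv_{y'}
\prod_i\big(1+t\theta^2g_y(o_i)g_{y'}(o_i)\big)
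\le r^{-2}\,v^\top e^{\circ t\hat\Gamma}v,\qquad
\hat\Gamma=\theta^2\sum_ig(o_i)g(o_i)^\top .
\]
Let $\beta=\beta_{\ell-1}$. By (ii), w.o.p.\ $|g_y(o_i)|\le r^{-\beta}$ for all $y$ and
$i$. Discard the children that violate this, which changes $\E\hat\Gamma=\Gamma$ by
$r^{-\omega(1)}$ in each entry. Each entry of $\hat\Gamma$ is then a Poisson sum with
terms at most $r^{-2\beta}$ and variance at most $r^{-2\beta}L$. By Bernstein's
inequality, w.o.p.\ all entries of $\hat\Gamma-\Gamma$ are at most $r^{-\beta/2}$ in
absolute value.

The entries of $\Gamma$ are at most $L^{1-\eta}$ in absolute value, and
$\Gamma\preceq\Gram(\gamma^\ell)$. So Lemma \ref{lem:vec}(b) gives, for each fixed $m$,
\[
\|F\|_m^2\le r^{-1+o(1)}+r^{-\beta/2+o(1)}\le r^{-\beta/3}.
\]
As $m$ is arbitrary, Markov's inequality shows that $|F|\le\frac12r^{-\beta/7}$ w.o.p.
There are at most $r^2$ test vectors, so (ii) holds with $\beta_\ell=\beta/7$. This
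completes the induction.

\noindent{\bf Completing the proof:}
Given $\sigma(1)$, the expected number of vertices at distance $i\ge1$ whose subtree
lies in a set $\mathcal E$ is $d^i\bar P^{h-i}(\mathcal E)$. Since $d^i\le r^h$,
statement (ii) holds w.h.p.\ at every vertex at distance at least 3. This proves the
first claim of the lemma, and the second claim for users at distance at least 4.

It remains to treat the users at distance 2, which have height $h-2$. By
\eqref{eq:gamma}, (G1) and (i), $\avg_a\Gamma_{aa}^{h-2}=O(\lambda)$. So w.h.p.\ the
uniform type $a=\sigma(1)$ has $\Gamma^{h-2}_{aa}\le1$. The bound \eqref{eq:mix} is
valid at height $h-2$, because it needs only (i) and (ii) at height $h-3$. Therefore
\[
r^2\,\E_{\bar P^{h-2}}\pi(a)^2\le2\,\E_R\Lambda_a^2+o(1)=O(1).
\]
The expected number of users $u$ at distance 2 with $\pi_u(a)>\sqrt\lambda$ is then
$O(d^2/(r^2\lambda))=O(\lambda)=o(1)$. \qed

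\section{Conclusion}\label{sec:con}

On very sparse data, the least depth of a successful recommender is 4, 6 or 8 in three
ranges of the cluster size, and depth 8 reaches the threshold for all tree-like
depths. Some cases are left open. The constants 24 and 40 are not optimized. For
$3/2\le\lim\kappa_n\le24$ we show only that the least depth is 6, 7 or 8. For
$\kappa_n\to\infty$ with $\lambda_n<L^{40}$ we show only that it is 4, 5 or 6. Our
converse needs $p>0$ and says nothing about neighborhoods with many cycles. It would
be interesting to find the least depth there, especially for $\kappa_n<1$.

\end{document}
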